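# Propagation with Three Gradient Modules: A Sharp Residual Floor for All Control Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GDC scheme of Liu et al. restores an image by cycling through a generative, a discriminative and a corrective module. When the generative module is an ideal denoiser, all three are gradient maps. Two such maps in a loop descend a hidden energy, whatever their Lipschitz constants. We ask what the third module costs, and whether a control mechanism can recover the loss. We determine, up to constant factors, the smallest fixed-point residual that can be guaranteed at subexponential cost. It depends on the amount by which the product of the Lipschitz constants exceeds one, and on the second and third largest curvature spreads of the modules. The uncontrolled propagation reaches this floor at a dimension-free rate. Going a constant factor below it takes exponentially many queries for every randomized algorithm, even when only one module is nonlinear. For a discriminator of strength $\delta$, the floor has order $\delta^2$, $\delta^{3/2}$ or $\delta$, depending on the generative module.

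## I. Introduction

Learned image restoration commonly alternates two operators, a denoiser and a data step. Liu et al. [1] insert a third, a gradient step on a classifier that separates corrupted images from clean ones. Their ablation study compares the resulting scheme, GDC, with the two-module scheme GC. For fixed modules, their convergence condition requires the product of the Lipschitz constants to be below one.

That condition treats GC and GDC alike, but the two schemes have different structure. Alternating the gradients of two convex functions is the difference-of-convex algorithm [2], which needs no contraction. The argument does not extend to three gradients. This suggests the following question:

*Once the contraction condition fails, how close to a fixed point can three gradient modules be brought, and can a control mechanism do better than simply running them?*

General fixed-point theory gives only a coarse answer. A $(1+\theta)$-Lipschitz self-map of a convex set of radius $R$ can be solved efficiently to residual $O(\theta R)$ [3]. This bound ignores the gradient structure, and so it cannot distinguish two modules from three.

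### A. Our Contributions

We answer the question for any fixed number of modules, in terms of one explicit quantity $\Omega$, defined in Eq. (1).

- The uncontrolled propagation reaches residual $O((\Omega+N^{-1/2})R)$ within $N$ sweeps. One always has $\Omega\le\theta$, and $\Omega/\theta$ can be arbitrarily small.
- A small constant times $\Omega R$ cannot be reached with subexponentially many queries. This holds even if every module but one is linear and known.
- We characterize the curvature ranges for which the residual vanishes along every bounded trajectory.
- We also find the floor when the generative module is an arbitrary Lipschitz network. This measures the benefit of making it a gradient.

## II. Related Works

### A. Convergence with Learned Modules

Contraction arguments for spectrally normalized networks appear in [4] and [1]. Energy arguments avoid contraction for minimum mean-square error (MMSE) denoisers [5] and gradient-step denoisers [6], and recent extensions include [7], [8]. These works combine one learned prior with one data term. We claim no novelty for the two-module case or the nonexpansive case.

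### B. Compositions of Three Operators

Baillon, Combettes and Cominetti [9] showed that the cycles of three convex projections have no variational characterization. Their compositions are nonexpansive, so approximate fixed points remain easy to compute. Products of three positive definite matrices can have nonreal eigenvalues [10], and our linear construction quantifies this effect. Errors of second order in the step size are familiar from incremental gradient methods [11]. The new features of our bound are that the largest curvature spread drops out, that the dependence on $\theta$ is sharp, and that the bound is optimal among all subexponential algorithms.

### C. Complexity of Fixed Points

Diakonikolas [3] obtains residual $\theta D+\epsilon$ on a convex set of diameter $D$, and reports a later refinement to $\theta D/(1+\theta)+\epsilon$. Exponential lower bounds for general Lipschitz maps are due to Hirsch, Papadimitriou and Vavasis [12], with Euclidean versions in [13], [14]. These results impose no factorization into gradient modules.

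Our Lemma 2 is a smooth version of the hidden-path construction of [12], [13], with random directions concealed as in [15]. Pairing a vector field with an auxiliary variable to obtain a scalar function is familiar from min-max reductions such as [16]. The new step is to realize the hard problem within prescribed curvature ranges at the optimal scale.

## III. The Gradient Cascade Framework

A *gradient module with range* $[m,M]$, where $0\le m\le M$, is a map $\nabla\Phi$ on $\mathbb R^n$ such that $\Phi-\frac m2\|\cdot\|^2$ and $\frac M2\|\cdot\|^2-\Phi$ are convex. Given modules $\mathcal T_i$ with ranges $[m_i,M_i]$, we study the *cascade*
$$\mathcal T=\mathcal T_k\circ\cdots\circ\mathcal T_1,\qquad u^{t+1}=\mathcal T(u^t).$$
The *residual* at $u$ is $\|\mathcal T(u)-u\|$. We assume $1/4\le M_i\le4$. Any other fixed positive bounds would change only the constants. Throughout, $c,C>0$ depend only on $k$.

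### A. Fundamental Modules

Let the fidelity $f$ be $L$-smooth and $\rho$-strongly convex, with $\rho\ge0$. Fix the penalty $\gamma$.

**Generative Module (GM):** The map $I+\mathcal G$ is trained in [1] with squared loss under Gaussian noise. The ideal result is the MMSE denoiser, which is the gradient of a convex function [17]. If $\mathcal G$ is a $\delta_g$-Lipschitz gradient and $\delta_g\le1$, the range is $[1-\delta_g,1+\delta_g]$.

**Discriminative Module (DM):** This is $I-\nabla d$ for a classifier $d$. We assume that $\nabla d$ is $\delta_d$-Lipschitz with $\delta_d\le1$. The range is $[1-\delta_d,1+\delta_d]$.

**Corrective Module (CM):** In the partially-defined model (PDM) of [1], this is $\operatorname{prox}_{f/\gamma}$, with range $[\frac{\gamma}{\gamma+L},\frac{\gamma}{\gamma+\rho}]$. In the fully-defined model (FDM), with a convex prior $\phi$ and $\gamma\ge L$, it consists of two modules. They are $I-\nabla f/\gamma$, with range $[1-L/\gamma,1-\rho/\gamma]$, and $\operatorname{prox}_{\phi/\gamma}$, with range $[0,1]$.

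All the ranges just listed satisfy the following condition, which is needed only for lower bounds.

**Condition 1.** $\prod_i m_iM_i\le1$.

### B. The Residual Floor

Define the *excess* $\theta$ and the *spreads* $s_i$ by
$$\Lambda=\prod_iM_i,\qquad \theta=\max\{\Lambda-1,0\},\qquad s_i=1-\frac{m_i}{M_i}.$$
Put $\tau_i=\min\{\theta,s_i\}$ and $b_i=\sqrt{s_i\tau_i}$. Note that $b_i$ is nondecreasing in $s_i$. With $b_{(1)}\ge b_{(2)}\ge\cdots$, set
$$\boxed{\ \Omega=b_{(2)}\,b_{(3)}\ }\tag{1}$$
and set $\Omega=0$ if $k\le2$. Since $b_i\le\min\{s_i,\sqrt\theta\}$, we have
$$\Omega\le\min\{\theta,\ s_{(2)}s_{(3)}\}.\tag{2}$$

## IV. Propagation without Control

All proofs are in the Appendix.

**Proposition 1** (Residual of the Plain Cascade). *If $\|u^t-u^0\|\le R$ for all $t$, then for every $N\ge1$,*
$$\frac1N\sum_{t=0}^{N-1}\|\mathcal T(u^t)-u^t\|^2\le C\Big(\Omega^2+\frac1N\Big)R^2 .$$

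The proof uses an energy that decreases up to cross terms between pairs of modules. One module, which we may choose, appears in none of these terms. This is why $b_{(1)}$ is absent from Eq. (1).

**Proposition 2** (Convergence Dichotomy). *Fix ranges satisfying Condition 1.*

1. *If $\Lambda\le1$, or if at most two spreads are positive, then every bounded trajectory has square-summable residuals. Its accumulation points are fixed points.*
2. *Otherwise $\Omega>0$, and some linear cascade on $\mathbb R^4$ with these ranges has, for every $R>0$, a trajectory with $\|u^t-u^0\|\le R$ and residual at least $c\Omega R$ for all $t$.*

## V. Limits of Control Mechanisms

### A. Control of Gradient Modules

A *query* reveals one module, and its potential, in an arbitrarily small neighborhood of a chosen point. In particular, it reveals all derivatives there. A *control mechanism* is any randomized algorithm that makes adaptive queries and returns a point of $\mathbb R^n$. This covers acceptance tests, damping, momentum, restarts and reordering of the modules.

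**Condition 2.** $\mathcal T$ maps a known compact convex set $K$ into itself, where $0\in K\subseteq\{\|u\|\le R\}$.

Under Condition 2 a fixed point exists, and Proposition 1 applies with $u^0=0$.

**Proposition 3** (Exponential Cost below the Floor). *Fix ranges satisfying Condition 1 with $\Omega>0$, and select any one of the three modules of largest spread. For every $R>0$ and $n\ge C$, there is a random cascade on $\mathbb R^n$ with these ranges such that:*

1. *The selected module is $C^\infty$, all other modules are fixed linear maps, and Condition 2 holds with a fixed set $K$.*
2. *Every control mechanism making at most $e^{cn}$ queries returns a point of residual at most $c\Omega R$ with probability at most $e^{-cn}$.*

Thus residual $\epsilon R$ takes $O(\epsilon^{-2})$ plain sweeps when $C\Omega\le\epsilon<1$, and exponentially many queries when $\epsilon\le c\Omega$.

### B. Control with an Unstructured Generative Module

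**Proposition 4** (Floor for a Non-Gradient GM). *Consider GDC for PDM under Condition 2, with $\mathcal G$ any $\delta_g$-Lipschitz map and $\delta_g\le1$. Compute $\theta$ using $M_1=1+\delta_g$, and put $F=\min\{\theta,\delta_g\}$. For $0<\epsilon<1$, residual $C(F+\epsilon)R$ is attainable with $O(\epsilon^{-2})$ queries. If $F>0$ and $n\ge C$, residual $cFR$ requires $e^{cn}$ queries, in the sense of Proposition 3(2).*

### C. Highlights and Discussions

The two mechanisms in [1] pursue different targets, so our lower bounds do not conflict with them. The mechanism for FDM seeks a critical point of the handcrafted objective. The mechanism for PDM makes the steps summable by weakening the modules over time. Proposition 3 shows that some such change of target is necessary for an efficient general guarantee.

Our results concern the worst case over the stated ranges. We do not claim that training produces the hard modules, or that the rate in $N$ and the dependence on $k$ are optimal.

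## VI. Applications

**Rain Removal:** Here [1] uses PDM with $f(u)=\|u-y\|^2$, so CM has spread zero. With a gradient GM, the residual vanishes along every bounded trajectory even when $\Lambda>1$. The same holds for GC in PDM with any smooth convex fidelity.

**Ill-Posed Restoration:** Deblurring and interpolation fidelities belong to the class with $\rho=0$. Take $\gamma=L$ and $\delta_d=\delta\le1/4$. In PDM, the spreads of CM and DM are then $1/2$ and $2\delta/(1+\delta)$. Eq. (1) and Proposition 4 give Table I.

**Table I.** Order of the attainable residual, divided by $R$.

| Model | Generative module | Bound from [3] | Sharp floor |
|---|---|---|---|
| PDM | gradient, $\delta_g=\delta$ | $\delta$ | $\delta^2$ |
| PDM | gradient, range $[0,1]$ | $\delta$ | $\delta^{3/2}$ |
| PDM | gradient, range $[0,2]$ | $1$ | $\delta$ |
| PDM | unstructured, $\delta_g=\delta$ | $\delta$ | $\delta$ |
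| FDM | gradient, $\delta_g=\delta$ | $\delta$ | $\delta^{3/2}$ |

In each gradient row, the lower bound holds with a linear GM and quadratic $f$ (and $\phi$). The discriminator is then the only nonlinear component.

## VII. Conclusions

Beyond the contraction regime, a third gradient module creates a residual floor of order $b_{(2)}b_{(3)}R$. The plain propagation reaches this floor, and no subexponential control mechanism improves on it by more than a constant factor. To lower it, one must reduce the excess $\theta$ or the second or third largest spread.

## Appendix

### A. Proof for Proposition 1

**Normalization.** We may assume $\theta>0$. Otherwise, enlarge the $M_i$ until $\Lambda=1+\theta$, and let $\theta\downarrow0$ in the conclusion, using Eq. (2).

Write $x_0^t=u^t$ and $x_i^t=\mathcal T_i(x_{i-1}^t)$. Partial compositions are $4^k$-Lipschitz. Hence $\|x_i^t-x_i^0\|\le4^kR$ and $\|u^{t+2}-u^{t+1}\|\le4^k\|x_i^{t+1}-x_i^t\|$. We may therefore relabel the modules cyclically so that $\mathcal T_k$ has the largest spread.

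For $0\le i<k$, change coordinates by $x_i\mapsto(x_i-x_i^0)/(M_1\cdots M_i)$. After this change:

- $u^0=0$.
- For $i<k$, $\mathcal T_i=I-\nabla h_i$, where $h_i$ is convex and $s_i$-smooth, $h_i(0)=0$ and $\nabla h_i(0)=0$.
- $\mathcal T_k=\nabla\Phi$, where $\Phi$ is convex and $\Lambda$-smooth and $\Phi(0)=0$.

Put $g_i^t=\nabla h_i(x_{i-1}^t)$ and $y^t=x_{k-1}^t=u^t-\sum_{i<k}g_i^t$. All these vectors have norm at most $R$. Let $\Delta$ denote the forward difference in $t$.

**Energy inequality.** For $t\ge1$, define
$$E^t=\Phi^*(u^t)-\tfrac12\|u^t\|^2+\sum_{i<k}h_i(x_{i-1}^t).$$
Since $\Phi^*(u^t)=\langle u^t,y^{t-1}\rangle-\Phi(y^{t-1})$ and $\nabla\Phi(0)=u^1$, we have $|E^t|\le CR^2$.

The conjugate $\Phi^*$ is $1/\Lambda$-strongly convex and $y^t\in\partial\Phi^*(u^{t+1})$, so
$$\Delta\Phi^*(u^t)\le\langle y^t,\Delta u^t\rangle-\frac{\|\Delta u^t\|^2}{2\Lambda}.$$
Each $h_i$ is convex and 1-smooth, so
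$$\begin{aligned}\Delta h_i(x_{i-1}^t)&\le\langle g_i^{t+1},\Delta x_{i-1}^t\rangle-\tfrac12\|\Delta g_i^t\|^2\\&=\langle g_i^t,\Delta x_{i-1}^t\rangle+\tfrac12\|\Delta x_{i-1}^t\|^2-\tfrac12\|\Delta x_i^t\|^2.\end{aligned}$$
Add these inequalities and use $\Delta x_{i-1}^t=\Delta u^t-\sum_{j<i}\Delta g_j^t$. The squares telescope and the terms linear in $\Delta u^t$ cancel. This gives
$$\Delta E^t\le-\frac{\|\Delta u^t\|^2}{2\Lambda}-\sum_{j<i<k}\langle g_i^t,\Delta g_j^t\rangle.\tag{3}$$

**Cross terms.** Let $D_{t,t'}=\|u^t-u^{t'}\|^2\le4R^2$. Cocoercivity of $\nabla h_i$ gives
$$\|g_i^t-g_i^{t'}\|^2\le s_i\big(\|x_{i-1}^t-x_{i-1}^{t'}\|^2-\|x_i^t-x_i^{t'}\|^2\big).$$
The first $k-1$ modules are nonexpansive, the last is $\Lambda$-Lipschitz, and $\nabla h_i$ is $s_i$-Lipschitz. Therefore
$$\|g_i^t-g_i^{t'}\|^2\le\min\big\{s_i(D_{t,t'}-\Lambda^{-2}D_{t+1,t'+1}),\ s_i^2D_{t,t'}\big\}.\tag{4}$$

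Fix $J=\{p,\dots,p+\ell-1\}$ with $p\ge1$. Let $S=\sum_{t\in J}\|\Delta u^t\|^2$, and let $\bar g_i$ be the mean of $g_i^t$ over $J$. We use the first bound in Eq. (4) if $\theta\le s_i$, and the second otherwise. Note that $1-\Lambda^{-2}\le2\theta$.

Summing Eq. (4) with $t'=t+1$ gives
$$\sum_{t\in J}\|\Delta g_i^t\|^2\le b_i^2\big(2S+\|\Delta u^p\|^2/\theta\big).$$
Summing it over $J\times J$, where the shift loses at most $2\ell$ terms, gives
$$\sum_{t\in J}\|g_i^t-\bar g_i\|^2=\frac1{2\ell}\sum_{t,t'\in J}\|g_i^t-g_i^{t'}\|^2\le4R^2(b_i^2\ell+1).$$

Now sum Eq. (3) over $J$. Replacing $g_i^t$ by $g_i^t-\bar g_i$ costs at most $CR^2$, because $\sum_t\Delta g_j^t$ telescopes. By Cauchy–Schwarz,
$$S\le CR^2+CR\sum_{j<i<k}(b_i\sqrt\ell+1)\,b_j\big(\sqrt S+\|\Delta u^p\|/\sqrt\theta\big).$$
Here $b_ib_j\le\Omega$ and $b_j\le\min\{1,\sqrt\theta\}$. Absorbing the terms containing $\sqrt S$ yields
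$$S\le C\big(R^2+\Omega^2R^2\ell+\Omega R\sqrt{\ell/\theta}\,\|\Delta u^p\|\big).\tag{5}$$

First take $p=1$ and $\ell=\lceil1/\theta\rceil\le\Lambda/\theta$. Since $\Omega\le\min\{1,\theta\}$, Eq. (5) gives $S\le CR^2$. Hence some $p$ in this interval has $\|\Delta u^p\|^2\le C\theta R^2$. Apply Eq. (5) again with this $p$ and $\ell=N$, to obtain $S\le CR^2(1+\Omega^2N)$. The two intervals, together with $t=0$, cover $\{0,\dots,N-1\}$. ∎

### B. Proof for Proposition 2

In part 1 we have $\Omega=0$, so the claim follows from Proposition 1 and continuity. For part 2, we first separate out scalar factors and then construct a rotating linear cascade.

**Scalar factors.** Let $c_0=1/(k4^k)$. The intervals $[\sqrt{m_iM_i},\,M_i(1-c_0\tau_i)]$ are nonempty, because $\sqrt{1-s_i}\le1-s_i/2$. Their left endpoints have product at most 1, by Condition 1. For $\theta>0$, their right endpoints have product at least $\Lambda(1-kc_0\theta)\ge1$. We can thus choose $\lambda_i$ in these intervals with $\prod_i\lambda_i=1$. Then
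$$\lambda_i\,[1-s_i/2,\ 1+c_0\tau_i]\subseteq[m_i,M_i].\tag{6}$$

It now suffices to construct modules $\mathcal N_i$ with ranges $[1-s_i/2,1+c_0\tau_i]$. Indeed, the maps
$$\mathcal T_i(x)=\lambda_1\cdots\lambda_i\,\mathcal N_i\big(x/(\lambda_1\cdots\lambda_{i-1})\big)$$
have the required ranges and the same composition.

Set $\mathcal N_i=I$ except for the three modules of largest spread. Label those three $1,2,3$ in cyclic order, with $s_3$ the largest. Then $\Omega=b_1b_2$, and Eq. (2) gives $\Omega\le\tau_i$ for $i=1,2,3$.

**Lemma 1.** *Let $\varepsilon>0$ be sufficiently small, let $\varepsilon_0\in\{0,\varepsilon\}$, and put $\omega=\varepsilon^2\Omega$. There are Hermitian $2\times2$ matrices $H_1,H_2,H_3$ such that the following hold for each cyclic rotation $P$ of the product $H_3H_2H_1$. All constants are absolute.*

1. *The spectrum of $H_i$ lies in $[1-s_i/4,\,1+C\varepsilon^2\tau_i]$, and $H_i=\operatorname{diag}(1,\mu_i)+O(\varepsilon s_3)$ with $0<\mu_i\le1$.*
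2. *$P$ has an eigenvalue $z$ with $|z|=1-\varepsilon_0\omega$ and $1-z=-\mathrm i\omega(1+O(\varepsilon))$.*
3. *If $\varepsilon_0=\varepsilon$, then $\omega(I-P)^{-1}=\operatorname{diag}(\mathrm i,0)+O(\varepsilon)$ and $\sum_{t\ge0}\|P^t\|\le C/(\varepsilon\omega)$.*

*Proof.* Put $\beta_i=\varepsilon b_i$ and $\sigma_i=s_i/8$, so that $\omega=\beta_1\beta_2$. Define
$$r=\frac{1-\varepsilon_0\omega}{\sqrt{1+\omega^2}},\qquad z=r(1+\mathrm i\omega),$$
$$q=z\beta_1-\mathrm i\beta_2(1-\sigma_3),\qquad a=r(1-\omega^2)+\beta_2^2(1-\sigma_3),$$
$$H_1=\begin{pmatrix}1&\beta_1\\\beta_1&1+\sigma_1\end{pmatrix}^{-1},\quad H_2=\begin{pmatrix}1&-\mathrm i\beta_2\\\mathrm i\beta_2&1-\sigma_2\end{pmatrix},\quad H_3=\begin{pmatrix}a&\bar q\\q&1-\sigma_3\end{pmatrix}.$$
Direct multiplication gives
$$(1,\beta_1)\xrightarrow{H_1}(1,0)\xrightarrow{H_2}(1,\mathrm i\beta_2)\xrightarrow{H_3}z\,(1,\beta_1).\tag{7}$$
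Since $\omega\le\varepsilon^2$, this proves part 2.

A Hermitian $2\times2$ matrix with diagonal entries $a_1>a_2$ and off-diagonal entry $w$ has its spectrum within $|w|^2/(a_1-a_2)$ of $[a_2,a_1]$. Apply this to $H_1^{-1}$, $H_2$ and $H_3$. We have
$$\beta_i^2/\sigma_i=8\varepsilon^2\tau_i,\qquad|a-1|\le C\varepsilon^2\tau_3,\qquad|q|\le2\varepsilon b_3,\qquad\beta_i\le\varepsilon s_3 .$$
Part 1 follows, with $\mu_3=1-\sigma_3$.

By Eq. (7), $P$ has a unit eigenvector $(1,0)+O(\varepsilon s_3)$ for $z$. Complete it to a unitary matrix $U=I+O(\varepsilon s_3)$. Part 1 then gives
$$U^*PU=\begin{pmatrix}z&q'\\0&z'\end{pmatrix},\qquad|q'|\le C\varepsilon s_3,\qquad|z'|\le1-s_3/16 .$$
The entries of the triangular matrix $\omega(I-U^*PU)^{-1}$ are
$$\frac{\omega}{1-z}=\mathrm i+O(\varepsilon),\qquad\frac{\omega q'}{(1-z)(1-z')}=O(\varepsilon),\qquad\frac{\omega}{1-z'}=O(\varepsilon^2).$$
Finally,
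$$\sum_{t\ge0}\|P^t\|\le\frac1{1-|z|}+\frac1{1-|z'|}+\frac{|q'|}{(1-|z|)(1-|z'|)}\le\frac C{\varepsilon\omega}.\qquad∎$$

Hermitian matrices act as real symmetric maps on $\mathbb C^2=\mathbb R^4$. Take $\mathcal N_i=H_i$, with $\varepsilon_0=0$ and $\varepsilon$ small in terms of $k$. Let $u^0$ be an eigenvector for $z$ of norm $R/2$. Then $u^t=z^tu^0$ stays within $R$ of $u^0$, and every residual equals $|1-z|R/2\ge c\Omega R$. ∎

### C. Proof for Proposition 3

**Lemma 2.** *There are absolute constants $C_0\ge1$ and $r_0,c>0$ with the following property. For every sufficiently large $n'$, there is a random $C^\infty$ map $B:\mathbb R^{n'}\to\mathbb R^{n'}$ with $\|B\|,\|DB\|,\|D^2B\|\le C_0$ everywhere. Every algorithm making at most $e^{cn'}$ queries to $B$ finds an $x$ with $\|B(x)-x\|<r_0/4$ with probability at most $e^{-cn'}$.*

*Proof.* **The curve.** Let $\hat w_1(\xi)=\min\{\xi,(2-\xi)_+\}$, and let $\hat w_j(\xi)=(1-|\xi-j|)_+$ for $j\ge2$. Let $w_j$ be the convolution of $\hat w_j$ with a fixed smooth even probability density supported in $[-1/4,1/4]$. For $\xi\ge-1/2$, these weights have the following properties:

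- $w_j(\xi)=0$ if $|\xi-j|>3/2$, and $\sum_jj\,w_j(\xi)=\xi$.
- $\sum_jw_j$ is nondecreasing, and it equals 1 for $\xi\ge5/4$.
- For $\xi\le3/4$, $w_1(\xi)=\xi$ and the other weights vanish.
- For $\xi\ge1/2$, all weights are nonnegative.

Call unit vectors $v_1,\dots,v_{\ell+1}$ *admissible* if their pairwise inner products are at most $1/20$ in absolute value. A combination of at most ten admissible vectors has norm at least half that of its coefficient vector. For $\ell\ge10$, put $\Gamma(\xi)=\sum_jw_j(\xi)v_j$ on $[-1/2,\ell+1/2]$. The first three derivatives of $\Gamma$ are bounded by absolute constants.

We claim that, for an absolute $c_1>0$,
$$\|\Gamma(\xi')-\Gamma(\xi)\|\ge c_1\min\{|\xi'-\xi|,1\},\tag{8}$$
$$\|(1-a)\Gamma(\xi)+a\Gamma'(\xi)\|\ge c_1\qquad(\xi\ge\tfrac12,\ 0\le a\le1).\tag{9}$$

For Eq. (8), let $\xi<\xi'$. If $\xi'-\xi>3$, the two weight vectors have disjoint supports and the second sums to 1. Otherwise, apply Cauchy–Schwarz to
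$$\xi'-\xi=\sum_j(j-j_0)\big(w_j(\xi')-w_j(\xi)\big),$$
where $j_0=\xi$ if $\xi\ge5/4$ and $j_0=0$ if not. Every nonzero term has $|j-j_0|\le6$. This proves Eq. (8), which implies $\|\Gamma'\|\ge c_1$.

In Eq. (9), the coefficients sum to at least $(1-a)/2$, so the norm is at least $c(1-a)$. It is also at least $a\|\Gamma'\|-(1-a)$. These two bounds give Eq. (9) after decreasing $c_1$.

**The map.** Let $r_0\le c_1/16$ be a sufficiently small absolute constant. Let $V$ be the open $2r_0$-neighborhood of $\Gamma([-1/4,\ell])$.

Take $x\in V$ and $\xi_0\in[-1/4,\ell]$ with $\|x-\Gamma(\xi_0)\|<2r_0$. By Eq. (8), every nearest point of the curve to $x$ has parameter within $4r_0/c_1$ of $\xi_0$. On that interval, the second derivative of $\frac12\|x-\Gamma(\xi)\|^2$ is at least $c_1^2-Cr_0\ge c_1^2/2$. The nearest parameter $\xi(x)$ is therefore unique and interior, and $\nu=x-\Gamma(\xi(x))$ is orthogonal to $\Gamma'$. By the implicit function theorem, $\xi(x)$ is smooth, with
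$$\nabla\xi=\frac{\Gamma'}{\|\Gamma'\|^2-\langle\nu,\Gamma''\rangle}.$$
Its first two derivatives are thus bounded independently of $n'$ and $\ell$.

Choose smooth $[0,1]$-valued cutoffs with fixed transition profiles:

- $\chi(\xi)$ equals 1 on $[-1/8,\ell-1]$ and 0 outside $(-1/4,\ell)$.
- $a(\|\nu\|)$ equals 1 for $\|\nu\|\le r_0/2$ and 0 for $\|\nu\|\ge r_0$.
- $a_0(\|\nu\|)$ equals 1 for $\|\nu\|\le r_0/4$ and 0 for $\|\nu\|\ge r_0/2$.

Define
$$B_\ell(x)=\chi\,\big[a\Gamma+(2a_0-a)\Gamma'\big]$$
on $V$, and $B_\ell=0$ elsewhere. If the vectors are not admissible, let $B_\ell\equiv0$. This map is smooth and satisfies the stated bounds.

For admissible vectors, we claim that $\|B_\ell(x)-x\|\ge r_0/4$ unless $x$ is within $r_0$ of $\Gamma([\ell-1,\ell+1/2])$. If $x\notin V$ or $\|\nu\|\ge r_0$, then $B_\ell(x)=0$ and $\|x\|=\|x-\Gamma(0)\|\ge r_0$. Two cases remain.

*Case $\xi\le1/2$.* Here $B_\ell(x)-x$ equals $-\nu$ plus a multiple of $v_1$, and $v_1\perp\nu$. This suffices if $\|\nu\|\ge r_0/4$. Otherwise the multiple is $\chi-(1-\chi)\xi\ge1/8$.

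*Case $1/2\le\xi\le\ell-1$.* Here
$$B_\ell(x)-x=-\nu-(1-a)\Gamma+(2a_0-a)\Gamma' .$$
If $\|\nu\|\le r_0/4$, the norm is at least $\|\Gamma'\|$. If $r_0/4\le\|\nu\|\le r_0/2$, it is at least $\|\nu\|$. If $\|\nu\|\ge r_0/2$, it is at least $c_1-r_0$, by Eq. (9). The claim follows.

**Hiding the endpoint.** Let $\kappa=\min\{1/20,c_1/2\}$, $Q=\lfloor e^{\kappa^2n'/8}\rfloor$ and $\ell=10(Q+1)$. Draw the $v_j$ independently and uniformly from the unit sphere, and put $B=B_\ell$. Regard the algorithm's output as query number $Q+1$.

Consider a simulated run in which query $x_t$ is answered using $B_{10t}$. Then $x_t$ is independent of every $v_j$ with $j\ge10t-8$. For fixed $x$, the spherical cap bound gives $\Pr(|\langle x,v_j\rangle|>\kappa\|x\|)\le2e^{-\kappa^2n'/2}$. Hence, except with probability
$$4(\ell+1)^2e^{-\kappa^2n'/2}\le e^{-\kappa^2n'/8},$$
the vectors are admissible and $|\langle x_t,v_j\rangle|\le\kappa\|x_t\|$ for all such $t$ and $j$.

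On this event, for every $\xi\ge10t-6$,
$$\|x_t-\Gamma(\xi)\|^2\ge\|x_t\|^2-2\kappa\|x_t\|+c_1^2\ge c_1^2-\kappa^2>9r_0^2 .$$
So $B_{10t}=B_\ell$ near $x_t$, and by induction the true run equals the simulated run. The output is then more than $3r_0$ from $\Gamma([\ell-1,\ell+1/2])$, and the claim completes the proof. ∎

**A scalar potential.** Take $B$ from Lemma 2 with $n'=\lfloor n/4\rfloor$. Choose a smooth nondecreasing function $\pi$ on $[0,\infty)$ with $\pi(r)\le r$, which equals $r$ on $[0,C_0+1]$ and is eventually constant. Put $\Pi(x)=\pi(\|x\|)x/\|x\|$, with $\Pi(0)=0$. Then $D\Pi\succeq0$. With $\eta=1/(2C_0)$, define
$$\tilde B=(1-\eta)\Pi+\eta B,\qquad\psi(x,p)=\langle\Pi(p),\tilde B(x)\rangle .$$
The gradient and Hessian of $\psi$ are bounded by absolute constants.

Identify $(x,p)$ with $\zeta=x+\mathrm ip$, and $\nabla\psi$ with $\nabla_x\psi+\mathrm i\nabla_p\psi$. We claim that
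$$\|\zeta+\mathrm i\nabla\psi(\zeta)\|<\eta r_0/4\quad\Longrightarrow\quad\|B(x)-x\|<r_0/4.\tag{10}$$

The imaginary part of $\zeta+\mathrm i\nabla\psi$ is $p+D\tilde B(x)^\top\Pi(p)$. We have $\langle D\tilde B(x)p,p\rangle\ge-\|p\|^2/2$, and $\Pi(p)=\alpha p$ for some $\alpha\in(0,1]$. The inner product of the imaginary part with $p$ is therefore at least $\|p\|^2/2$. It follows that $\|p\|<1$, so $D\Pi(p)=I$.

The real part is then $x-\tilde B(x)$, whose norm is at least $\eta(\|x\|-C_0)$. Thus $\|x\|\le C_0+1$, and the real part equals $\eta(x-B(x))$. This proves Eq. (10).

**The cascade.** Use Lemma 1 with $\varepsilon_0=\varepsilon$, and let the $H_i$ act blockwise on $\mathbb C^{n'}\times\mathbb C^{n'}$. On the at most three remaining real coordinates, let every $\mathcal N_i$ be the identity. If $j$ is the selected module, set
$$\mathcal N_j(\zeta,\zeta')=H_j(\zeta,\zeta')-\omega\,(\nabla\psi(\zeta),0),$$
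and set $\mathcal N_i=H_i$ for the other two. These are gradient maps. Since $\omega\le\varepsilon^2\tau_j$, they have the ranges required by Eq. (6) once $\varepsilon$ is small in terms of $k$.

Let $A'$ and $A$ be the products of the linear modules before and after $\mathcal N_j$, and put $P=AH_jA'$. Then
$$\mathcal T(u)=Pu-\omega A(\nabla\psi(\zeta),0),$$
where $\zeta$ is the first block of $A'u$. The second term has norm at most $C_1\omega$ for an absolute constant $C_1$. Hence the fixed compact convex set
$$K=\Big\{\sum_{t\ge0}P^ty_t:\ \|y_t\|\le C_1\omega\Big\}$$
contains 0 and is invariant under $\mathcal T$. By Lemma 1, it lies in the ball of radius $R_0=C/\varepsilon$.

Now suppose that $e=u-\mathcal T(u)$ satisfies $\|e\|\le\varepsilon\omega$. We have
$$A'u=A'(I-P)^{-1}e-A'\,\omega(I-P)^{-1}A\,(\nabla\psi(\zeta),0).$$
Both $A$ and $A'$ have the form $\operatorname{diag}(1,\mu)+O(\varepsilon)$ with $0<\mu\le1$. Taking the first block and applying Lemma 1 gives
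$$\zeta=-\mathrm i\nabla\psi(\zeta)+O(\varepsilon).$$
Fix $\varepsilon$ small enough for Eq. (10) to apply. Then $x=\operatorname{Re}\zeta$ satisfies $\|B(x)-x\|<r_0/4$.

Each query to a module can be answered with at most one query to $B$. Lemma 2 therefore gives the lower bound for residual $\varepsilon\omega=\varepsilon^3\Omega$. Finally, dilate the space by $R/R_0$. This preserves all ranges and turns the threshold into $\varepsilon^3\Omega R/R_0=c\Omega R$. ∎

### D. Proof for Proposition 4

**Upper bound when $\theta\le\delta_g$.** Use the fixed-step Halpern iteration of [3],
$$u^{t+1}=\frac{\mathcal T(u^t)}{1+\theta+\epsilon},\qquad u^0=0 .$$
It stays in $K$ and contracts by the factor $(1+\theta)/(1+\theta+\epsilon)$. The residual at $u^t$ is at most $(1+\theta+\epsilon)\|\Delta u^t\|+(\theta+\epsilon)R$. So $O(\epsilon^{-1}\log(2/\epsilon))$ steps suffice.

**Upper bound when $\delta_g<\theta$.** Run the plain cascade from 0, and change coordinates as in Appendix A without relabeling. Then $g_1=u-x_1$ vanishes at $u=0$ and is $s_1$-Lipschitz in $u$, where $s_1=2\delta_g/(1+\delta_g)$. Also $\|\Delta x_1^t\|\le\|\Delta u^t\|$. Omitting $h_1$ from the energy, the derivation of Eq. (3) gives
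$$\Delta E^t\le-\frac{\|\Delta u^t\|^2}{2\Lambda}-\langle g_1^t,\Delta u^t\rangle-\langle g_2^t,\Delta g_1^t\rangle\le-\frac{\|\Delta u^t\|^2}{2\Lambda}+2s_1R\|\Delta u^t\|.$$
Summing shows that the mean squared residual over $N$ sweeps is at most $C(\delta_g^2+1/N)R^2$.

**Lower bound.** Choose the scalars $\lambda_i$ of Eq. (6), assigning GM the range $[1-\delta_g,1+\delta_g]$. Then $|\lambda_1-1|+\lambda_1c_0\tau_1\le\delta_g$. With $B$ from Lemma 2 in dimension $n$, put
$$\mathcal N_1=I+\frac{c_0\tau_1}{C_0+1}(B-I),\qquad\mathcal N_2=\mathcal N_3=I .$$
The map $\mathcal G=\lambda_1\mathcal N_1-I$ is $\delta_g$-Lipschitz, and the cascade $\mathcal T=\mathcal N_1$ preserves the ball of radius $C_0$. Its residual at $x$ is a constant multiple of $\tau_1\|B(x)-x\|$, and $\tau_1\ge F$. Lemma 2 and a dilation complete the proof. ∎
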